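# A SQUARE-ROOT LAW FOR EXACT BLACK-BOX EVALUATION OF LOCAL-ATTENTION CONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The output of a local-attention decoder depends on a bounded cone of hidden rows, all of which can be recomputed from the tokens. We ask how much of the cache such recomputation can replace. We study programs that are exact in real arithmetic, reread tokens freely, encode their state in any continuous way, and use the feed-forward blocks as black boxes. Our lower bounds assume generic attention weights and a non-repeating prompt that contains the whole cone. For $L$ multi-head layers of width $d$ and radius $\rho\ge6$, caching the layer inputs takes about $L\rho d$ coordinates. We prove that, for large $L$ and $0<k\le L/3$, computing the next output in workspace $(L-2-k)\rho d$ takes
$$\rho\cdot\exp\!\Big(\Theta\big(\tfrac{k^2}{L}\log\tfrac Lk\big)\pm O(\log L)\Big)$$
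feed-forward calls. The overhead is therefore polynomial in $L$ exactly when $k=O(\sqrt L)$. Bounds with matching exponents, up to constant factors, continue down to workspace $3Ld$. For grouped-query layers with narrow keys and values, we prove a lower bound that begins at a fraction $(1-2/L)(1-d_h/\rho)$ of the native KV cache, where $d_h<\rho$ is the head dimension. On long continuations, the lower bounds also survive unlimited preprocessing.

## 1 INTRODUCTION

A decoder with $L$ sliding-window layers normally caches $\rho$ positions per layer. Anonymous (2027) identify the *cone* of computations needed for its logits and cache, and prove that no schedule that only deletes operations can do less. They also measure the information that a continuation state must keep when later recomputation is unrestricted. By that measure the last $L\rho$ tokens are a sufficient state, but the measure omits the memory used by the recomputation itself. How much workspace does the cone need, and what does it cost to use less?

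With global attention, one can hold a single layer's rows and overwrite them layer by layer, saving a factor of $L$ over caching them all. A local cone defeats this shortcut. It widens by $\rho$ positions per layer, so its base has about $L\rho$ rows, as many as the whole rolling cache. Climbing through the layers and sweeping along the sequence thus need the same workspace. Other strategies might do better, because softmax sums can be accumulated in pieces and the state need not consist of rows at all.

We find that they do better by a narrow margin. In the black-box model of Section 2, with generic multi-head attention, **recomputation can replace $\Theta(\sqrt L)$ layers of cache at polynomial cost, and no more**.

Our contributions are:

- **The tradeoff curve.** For generic multi-head decoders and long non-repeating prompts, we determine the logarithm of the optimal number of calls up to a constant factor and an additive $O(\log L)$ (Section 2).
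- **A schedule below the cone's width.** *Edge deferral* saves $\Theta(\sqrt L)$ layers of rows with polynomial overhead. It applies to all weights and tokens when $\rho\ge6$ (Section 3).
- **A lower bound for re-encoded states.** Under an explicit rank condition, we bound the recomputation of every exact continuous black-box program. The condition holds generically and also covers grouped-query attention (Section 4).

## 2 Workspace and Recomputation

### 2.1 Decoder and Targets

Fix $L\ge3$, width $d\ge4$, and a token sequence with embeddings $\mathbf h_{0,t}$. Layer $\ell$ computes
$$\mathbf u_{\ell,t}=\mathbf h_{\ell-1,t}+\mathrm{Attn}_\ell\big(\mathcal N(\mathbf h_{\ell-1,t-\rho}),\dots,\mathcal N(\mathbf h_{\ell-1,t})\big),\qquad \mathbf h_{\ell,t}=f_\ell(\mathbf u_{\ell,t}).\tag{1}$$
Here $\mathcal N(\mathbf h)=\mathbf h/\sqrt{\epsilon+\|\mathbf h\|^2/d}$ with $\epsilon>0$, and the continuous map $f_\ell$ is the entire residual feed-forward block. Attention is bias-free softmax attention, with or without rotary positions. It has head dimension $d_h\ge2$, total query width $d$, and total key or value width $d_{\rm kv}\le d$. *Multi-head* means $d_{\rm kv}=d$. A *row* is $d$ real coordinates, and $z_+=\max(z,0)$.

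The *targets* are $\mathbf h_{L,n},\dots,\mathbf h_{L,n+H-1}$, where $n>L\rho$. The case $H=1$ is next-token prefill, and larger $H$ is decoding along supplied tokens. At layer $\ell$, the cone occupies positions
$$\mathcal C_\ell=[\,n-(L-\ell)\rho,\ n+H-1\,].$$

The input is *non-repeating* if the vectors $\mathbf u_{1,t}$, $t\in\mathcal C_1$, are distinct. Some such condition is needed, since a constant prompt makes all rows of a layer equal. With rotary positions, it generically suffices that no window of tokens occurs twice (Appendix C.2).

### 2.2 Programs

**Definition 1** (Exact black-box program)**.** *A program with workspace $S$ is a finite tree of instructions acting on a state $z\in\mathbb R^S$, initially zero. There are three kinds of instruction.*

- *A* call *names a layer $\ell$ and replaces $z$ by $\beta(z,f_\ell(\alpha(z)))$.*
- *A* test *branches on whether $\gamma(z)>0$.*
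- *An* output *writes $\omega(z)$ to a write-only tape.*

*Each instruction has its own maps, continuous on the states that occur. They may depend on all tokens, embeddings, and attention weights. The program is* exact *if, for some $\eta>0$, it outputs the targets for every continuous $f=(f_1,\dots,f_L)$ within uniform distance $\eta$ of the decoder's own blocks. Its cost is its largest number of calls on such $f$.*

Attention arithmetic and re-encoding are free. The model includes every schedule that is exact in real arithmetic and treats the feed-forward blocks as indivisible. A *warm start* additionally lets the initial state be any continuous function of $f$, which represents unlimited preprocessing.

### 2.3 The Tradeoff

Write $D=L-2$, and let $T(S)$ be the least cost of an exact program for $H=1$. Evaluating the cone once uses $\Theta(L^2\rho)$ calls and, in place, $(L-1)\rho+1$ rows.

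**Theorem 1** (Workspace–recomputation tradeoff)**.** *Consider a multi-head decoder with $\rho\ge6$, whose attention weights in layers $2,\dots,L$ lie outside a fixed Lebesgue-null set. Let the input be non-repeating, with $n>L\rho$. For $3Ld\le S<D\rho d$, put*
$$x=\frac{S}{D\rho d},\qquad R(x)=(1-x)^2\ln\frac1{x(1-x)}.$$
*There is an absolute constant $C$ such that*
$$\tfrac1{20}\,D\,R(x)-1\ \le\ \ln\frac{T(S)}{\rho}\ \le\ C\big(D\,R(x)+\ln L\big).\tag{2}$$

The number of missing layers is $k=(1-x)D$. For $k\le D/2$, the quantity $DR(x)$ has order $(k^2/D)\ln(D/k)$.

**Corollary 1** (Square-root law)**.** *Under the assumptions of Theorem 1, as $L\to\infty$, we have $T(S)\le\rho L^{O(1)}$ if and only if $k=O(\sqrt L)$.*

Appendix D derives both statements from the next two sections.

## 3 Deferring the Edge of the Cone

A *partial row* for $(\ell,t)$ stores $\mathbf h_{\ell-1,t}$ and, for each head, a softmax numerator and denominator summed over part of the window. It occupies at most three rows. Further inputs can be *absorbed* in any order. Once all have been absorbed, one call completes the row.

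Partial rows let us postpone the oldest $\delta=\lfloor\rho/6\rfloor$ positions of the cone. Divide the upper layers into blocks of $K$, with boundaries $\ell_0<\dots<\ell_J=L$. The procedure $\mathrm{Fill}(j,p,I)$ leaves the layer-$\ell_j$ rows of an interval $I=[a,c]$ in memory. If $j=0$ or $p=0$, it evaluates their cone in place.

Otherwise, for $0\le i\le K$, let $I_i=[a-(K-i)\rho,\,c]$ be the positions needed at layer $\ell_{j-1}+i$. Its *edge* $E_i$ consists of its oldest $\min(\delta,|I_i|)$ positions, and its *body* is $B_i=I_i\setminus E_i$. Table 1 gives the procedure.

Table 1: **Advance the body, then return for the edge.**

| Stage | Operation |
|---|---|
| Obtain the body | Run $\mathrm{Fill}(j-1,p,B_0)$. |
| Collapse | For $i=1,\dots,K$, open partial rows for $E_i$ and absorb their inputs in $B_{i-1}$. Then overwrite $B_{i-1}$ by $B_i$, newest first, and discard the remainder. |
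| Obtain the edge | Run $\mathrm{Fill}(j-1,p-1,E_0)$. |
| Finish | For $i=1,\dots,K$, absorb $E_{i-1}$, complete the rows of $E_i$, and discard $E_{i-1}$. |

For example, take $\rho=6$, $K=4$, and one output. The block needs 25 input rows, and we first obtain only 24. Collapsing them leaves four partial rows, which occupy 12 rows. The last input is then recomputed with 12 rows freed.

In general, the first recursive branch saves only $\delta$ rows, while the second saves order $K\rho$. A run can therefore stop branching after a few second branches, which keeps the recursion tree small.

**Theorem 2** (Edge deferral)**.** *Let $\rho\ge6$ and $n>L\rho$, and let $\kappa$ be an integer with $1\le\kappa\le(L-1)/12$. For all weights and tokens, an exact program computes $\mathbf h_{L,n}$ in workspace $((L-\kappa)\rho+1)d$ using at most*
$$2L^2\rho\,(L/\kappa)^{1+72\kappa^2/(L-1)}$$
*calls.*

Far below the threshold, ordinary overlapped tiling suffices.

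**Proposition 1** (Batched evaluation)**.** *For $n>L\rho$ and any integer $1\le m\le\rho$, an exact program computes $\mathbf h_{L,n}$ in workspace $3Lmd$ using at most $4\rho(2+\rho/m)^D$ calls.*

Appendix A proves both bounds.

## 4 Workspace an Exact Program Must Keep

The lower bound uses one property of attention: supplying $b$ input rows need not reveal any outputs, and each further row accounts for at most one more.

**Definition 2** (Mixing)**.** *Let $1\le r\le d$ and $1\le b\le\rho$ be integers. Layer $\ell$ is $(r,b)$-mixing if the following holds for all finite position sets $Q$ and $P$, with the windows of $Q$ full. At some input, the Jacobian of $(\mathbf u_{\ell,t})_{t\in Q}$ with respect to $(\mathbf h_{\ell-1,s})_{s\notin P}$ has rank at least*
$$r\big(|Q|-(|P|-b)_+\big).\tag{3}$$

**Lemma 1** (Generic mixing)**.** *For almost all attention weights:*

*(a) a layer is $(d_{\rm kv},\rho)$-mixing;*

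*(b) if $d\ge2d_{\rm kv}+2d_h$ and $\rho>d_h$, it is $(2d_{\rm kv},\rho-d_h)$-mixing.*

**Theorem 3** (Recomputation lower bound)**.** *Suppose that layers $2,\dots,L$ are $(r,b)$-mixing and that the input is non-repeating, with $n>L\rho$. Let $S=xDbr$ with $0<x<1$, and put $k=(1-x)D$. Every exact program with workspace $S$ has a run whose number $N$ of first-layer calls satisfies*
$$N\ge(H+b)\exp\big(D(x-1-\ln x)\big)\tag{4}$$
*and, if $k\ge2$,*
$$N\ge(H+b)\exp\Big(\frac{k^2}{20D}\ln\frac{5D}{k}\Big).\tag{5}$$
*With a warm start, both bounds hold with $H-3L\rho$ in place of $H$, provided that $H>3L\rho$.*

The proof in Appendix B has three parts. First, a dimension argument shows that evaluating rows without evaluating enough of their inputs requires stored coordinates, and that these requirements add across layers. Second, we convert any run into nested sets of times $A_1\supseteq\dots\supseteq A_L$, which record when each layer makes new progress. Third, we show that if these sets are never simultaneously dense, the lower ones must be much larger than the upper ones. Counting one layer at a time gives (4). Counting whole blocks gives the logarithmic factor in (5).

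**Grouped-query attention.** The native cache has $2L\rho d_{\rm kv}$ coordinates and supports decoding with one first-layer call per token. Lemma 1(b) shows that nearly all of it is needed.

**Corollary 2** (Native-cache threshold)**.** *Let $d\ge2d_{\rm kv}+2d_h$ and $\rho>d_h$, with generic attention weights and a non-repeating input with $n>L\rho$. Suppose that*
$$S=x\,(1-2/L)(1-d_h/\rho)\cdot2L\rho d_{\rm kv},\qquad 0<x<1.$$
*Then every exact program makes at least $e^{D(x-1-\ln x)}$ first-layer calls per target on some run. With a warm start, this holds up to the factor $1-3L\rho/H$.*

Take the dimensions of Mistral-7B (Jiang et al., 2023): $L=32$, $\rho=4095$, $d=4096$, $d_{\rm kv}=1024$, and $d_h=128$. The threshold is 90.8% of the native cache. Half the cache forces at least 83 first-layer calls per token, and a quarter forces more than $2\times10^7$. These figures concern generic weights and sequences longer than 131,040 tokens. We have not checked the released checkpoint.

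**Why genericity matters.** Suppose that attention is uniform. At time $t$, let layer $\ell$ maintain its window sums at the positions $t-i(\rho+1)$, for $0\le i\le L-\ell$. Advancing a sum requires one entering and one expiring row, and the layer below produces both. Decoding from the start of the sequence then uses $O(L^2)$ rows and $O(L^2)$ calls per token, whatever the window.

The uniform-attention decoder in Appendix E.3 of Anonymous (2027) has information dimension $L\rho d$ on long prompts. Thus **information dimension does not determine workspace** when tokens can be reread.

## 5 Related Work

**Selecting and replaying computation.** Anonymous (2027) supply the cone and the use of continuous dimension to measure exact states. Xian (2026) derives a related suffix schedule. DeepSeek-AI (2026) note that exact reconstruction of sliding-window caches requires replaying depth times window tokens, and use a truncated replay instead. KV-Direct and AnchorKV store residual rows and rebuild keys and values from them (Qasim et al., 2026; Li et al., 2026). We count the temporary memory of replay as well, and prove lower bounds over all programs in Definition 1.

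**Executing with little memory.** Partial softmax sums come from Milakov & Gimelshein (2018) and Rabe & Staats (2021). Proposition 1 combines them with overlapped tiling, familiar from fused convolution layers (Alwani et al., 2016). The size of our recursion tree obeys the Pascal recurrence that also underlies binomial checkpointing (Griewank, 1992). The new ingredient is the split into body and edge.

**Proving space bounds.** For $\rho=1$ the cone is a pyramid, whose pebbling number is linear in its height (Cook, 1974). Lengauer & Tarjan (1982) prove superpolynomial tradeoffs for stacks of superconcentrators. Those games store whole node values. Papp et al. (2025) allow partial computations and study I/O, mainly without recomputation. Our Lemma 2 is a continuous, rank-based version of the reductions from oracle algorithms to pebbling (Dwork et al., 2005; Alwen & Serbinenko, 2015). Haris & Onak (2025) prove space bounds for streaming attention, where past inputs cannot be reread. We know of no earlier tradeoff for the local cone that permits partial sums and re-encoding.

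## 6 Discussion

**Stored state and active state.** A paused local decoder needs only its recent tokens. Under our assumptions, resuming it exactly and efficiently requires nearly a full cache of workspace at some moment.

**Scope.** The lower bounds concern exact real arithmetic, continuous states, and black-box feed-forward access. They do not cover approximation, finite-precision encodings, or programs that exploit the inside of a feed-forward block. The constants in Theorem 2 are large: at $L=32$, it guarantees only one layer of savings over in-place evaluation. We report no experiments.

**Remaining gaps.** The constant in the exponent of (2) is open. For sequential decoding, rerunning prefill at each step also leaves a factor of $\rho$ against Theorem 3. For grouped-query attention, we prove the lower bound but have no schedule that saves $\sqrt L$ layers of the smaller native cache.

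## REFERENCES

M. Alwani, H. Chen, M. Ferdman, and P. Milder. Fused-layer CNN accelerators. In *MICRO*, 2016.

J. Alwen and V. Serbinenko. High parallel complexity graphs and memory-hard functions. In *STOC*, 2015.

Anonymous. Cache complete cone prefill for local-attention decoders. arXiv:2612.50232, 2027.

S. A. Cook. An observation on time-storage trade off. *Journal of Computer and System Sciences*, 9(3), 1974.

T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. *Introduction to Algorithms*, 3rd edition. MIT Press, 2009.

DeepSeek-AI. DeepSeek-V4.1-Flash: Pushing the limits of KV cache compression. arXiv:2609.19969, 2026.

C. Dwork, M. Naor, and H. Wee. Pebbling and proofs of work. In *CRYPTO*, 2005.

A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1(1), 1992.

T. Haris and K. Onak. Compression barriers in autoregressive transformers. In *COLT*, 2025.

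A. Q. Jiang et al. Mistral 7B. arXiv:2310.06825, 2023.

T. Lengauer and R. E. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. *Journal of the ACM*, 29(4), 1982.

H. Li, J. Zhang, K. U. Qasim, and H. Zhang. AnchorKV: Lossless key-value cache reconstruction from layer-sparse residual anchors. arXiv:2611.00117, 2026.

M. Milakov and N. Gimelshein. Online normalizer calculation for softmax. arXiv:1805.02867, 2018.

P. A. Papp, A. Sobczyk, and A. N. Yzelman. The impact of partial computations on the red-blue pebble game. In *SPAA*, 2025.

K. U. Qasim, J. Zhang, M. K. Shaheen, R. Alharith, and H. Zhang. The residual stream is all you need: On the redundancy of the KV cache in transformer inference. arXiv:2603.19664, 2026.

M. N. Rabe and C. Staats. Self-attention does not need $O(n^2)$ memory. arXiv:2112.05682, 2021.

X. Xian. Shared global KV with layer-specific local history. arXiv:2609.28006, 2026.

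## A SCHEDULE PROOFS

Memory in this appendix is measured in rows. A layer can be evaluated in place from newest to oldest, because an input at position $t$ is not read by any older output. An interval $I$ at layer $\ell$ can therefore be obtained using $|I|+(\ell-1)\rho$ rows.

### A.1 Edge Deferral

*Proof of Theorem 2.* Set
$$J=12\kappa,\qquad K=\lfloor(L-1)/J\rfloor\ge1,\qquad \ell_j=L-(J-j)K.$$
Then $\ell_j\ge1+jK$ and $\rho/12\le\delta\le\rho/6$.

*Step 1: The procedure is correct.* The window of a position in $B_i$ lies in $B_{i-1}$. A position in $E_i$ itself lies in $B_{i-1}$, since $\delta\le\rho$, so its query and residual are available when its partial row is opened. Its window lies in $B_{i-1}\cup E_{i-1}$. The second and fourth stages thus absorb each of its inputs exactly once.

*Step 2: Peak memory.* Put $s(j,p)=\min(j\delta,\,pK\rho/3)$. We prove by induction that $\mathrm{Fill}(j,p,I)$ uses at most
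$$|I|+\ell_j\rho-s(j,p)$$
rows. In-place evaluation gives this when $j=0$ or $p=0$. Otherwise, consider the four stages.

The first stage has $|B_0|=|I|+K\rho-\delta$. It uses at most $|I|+\ell_j\rho-\delta-s(j-1,p)$ rows, and $\delta+s(j-1,p)\ge s(j,p)$.

Round $i$ of the second stage uses at most
$$|B_{i-1}|+3\delta i\le|I|+K\rho+2\delta$$
rows. This is within the bound, because $\ell_j\rho-j\delta\ge\rho+K\rho-\delta\ge K\rho+2\delta$. At the end of the stage, at most $|I|+3\delta K\le|I|+K\rho/2$ rows remain.

The third stage therefore uses at most
$$|I|+K\rho/2+\delta+\ell_{j-1}\rho-s(j-1,p-1)\le|I|+\ell_j\rho-K\rho/3-s(j-1,p-1).$$
Since $K\rho/3\ge\delta$, we have $K\rho/3+s(j-1,p-1)\ge s(j,p)$.

The fourth stage uses at most $|I|+K\rho/2+\delta$ rows, less than the bound for the second.

*Step 3: Number of calls.* Run $\mathrm{Fill}(J,p,\{n\})$ with $p=\lceil3\kappa/K\rceil\le J$. Then $s(J,p)\ge\kappa\rho$, which gives the stated workspace.

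The number of recursion leaves satisfies $\Lambda(j,p)=\Lambda(j-1,p)+\Lambda(j-1,p-1)$, with boundary values one. Hence
$$\Lambda(J,p)=\sum_{i\le p}\binom Ji\le(eJ/p)^p\le(4eK)^p\le(L/\kappa)^p.$$
There are fewer than $2\Lambda(J,p)$ invocations. Apart from its recursive invocations, each evaluates a cone row at most once, and the cone has at most $L^2\rho$ rows. Finally, $K\ge(L-1)/(24\kappa)$ gives $p\le1+72\kappa^2/(L-1)$. □

### A.2 Batched Evaluation

*Proof of Proposition 1.* Each layer delivers requested intervals one row at a time, newest first. Layer 1 does so directly from the tokens. A higher layer splits its request into batches of at most $m$ consecutive positions, and handles the newest batch first.

For a batch $[a,c]$, it requests $[a-\rho,c]$ from below. When row $t$ arrives, it opens a partial row if $t\in[a,c]$. It then absorbs the row into every open partial row whose window contains $t$. The order of delivery ensures that each partial row is open in time. At the end, the layer completes and delivers the batch.

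Each layer holds at most $3m$ rows. A request has length at most $\rho+m\le2\rho$ and generates at most $g=2+\rho/m\ge3$ further requests. Layer $L-1$ receives one request. The number of calls is thus at most $1+2\rho\sum_{i=0}^Dg^i\le4\rho g^D$. □

## B PROOF OF THE LOWER BOUND

Assume the hypotheses of Theorem 3, and put $M=S/r=xDb$. We use the following consequence of invariance of domain: a nonempty open subset of $\mathbb R^m$ has no continuous injection into $\mathbb R^S$ when $m>S$.

### B.1 From Programs to Row Counts

**Choosing a run.** Give the admissible tuples $f$ the uniform topology. Along any fixed path of instructions, states and call arguments depend continuously on $f$.

For each layer $\ell\ge2$, require that all rank bounds (3) within the cone hold and that the vectors $\mathbf u_{\ell,t}$, $t\in\mathcal C_\ell$, be distinct. These finitely many conditions hold on a dense open set of layer inputs, because each is the nonvanishing of a nonzero analytic map. For distinctness, let $t>t'$. Then $\mathbf u_{\ell,t}$ is unbounded in $\mathbf h_{\ell-1,t}$, whereas $\mathbf u_{\ell,t'}$ does not depend on that row.

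The first-layer vectors are distinct by assumption. Small perturbations of $f_1$ at those points move the first-layer rows into the dense open set. Continuing upward yields a nonempty open set of $f$ on which all the conditions hold.

We shrink this set while following the instructions. At a test, restrict to $\{\gamma>0\}$ if that subset is nonempty. At a call to layer $\ell$, and for each $t\in\mathcal C_\ell$, restrict to the subset on which the argument differs from $\mathbf u_{\ell,t}$, if it is nonempty.

On the resulting open set, all runs follow one path. Each call is either a *hit*, whose argument always equals one particular $\mathbf u_{\ell,t}$, or a *miss*, whose argument never equals any of them. Fix $f^*$ in this set, with cone rows $\mathbf h^*$.

**Varying rows independently.** Choose continuous bumps $\chi_{\ell,t}$ equal to one near $\mathbf u_{\ell,t}(\mathbf h^*)$. Within each layer, take their compact supports disjoint from one another and from the missed arguments at $f^*$. For an arbitrary array of cone rows $\mathbf h$ near $\mathbf h^*$, define $\mathbf u(\mathbf h)$ by the first equation in (1), and set
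$$f^{\mathbf h}_\ell=f^*_\ell+\sum_t\chi_{\ell,t}\,\big(\mathbf h_{\ell,t}-f^*_\ell(\mathbf u_{\ell,t}(\mathbf h))\big).$$
This depends continuously on $\mathbf h$ and lies in our open set. Its cone rows are exactly $\mathbf h$. Hits return the corresponding row of $\mathbf h$. By continuity, misses remain outside the supports and are answered by $f^*$.

**Slots.** Let $N$ be the number of first-layer calls. They divide the other calls into *slots* $0,\dots,N$. Let $\tau_i$ be the moment just after the $i$th first-layer call, with $\tau_0$ the start. For $i\le j$, let $q_\ell(i,j)$ count the distinct layer-$\ell$ rows hit between $\tau_i$ and the end of slot $j$. In particular, $q_1(i,j)\le j-i$. For $\ell\ge2$, define
$$m_\ell(i)=\max_{j\ge i}\Big(q_\ell(i,j)-\big(q_{\ell-1}(i,j)-b\big)_+\Big)_+.\tag{6}$$

**Lemma 2** (Requirements add across layers)**.** *For every $i$, we have $\sum_{\ell=2}^Lm_\ell(i)\le M$, and $q_L(0,N)\ge H-M$. Without a warm start, every $m_\ell(0)$ is zero and $q_L(0,N)=H$.*

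*Proof.* For each $\ell\ge2$, let $j_\ell$ attain (6). Let $Q_\ell$ and $P_\ell$ be the positions hit in layers $\ell$ and $\ell-1$ between $\tau_i$ and the end of slot $j_\ell$.

*Step 1: Choose coordinates.* By (3), we can choose $r\,m_\ell(i)$ scalar coordinates of layer-$(\ell-1)$ rows outside $P_\ell$ whose Jacobian columns for $(\mathbf u_{\ell,t})_{t\in Q_\ell}$ are independent. Vary these coordinates for all $\ell$ simultaneously, and fix everything else at $\mathbf h^*$. On a small open box, $(\mathbf u_{\ell,t})_{t\in Q_\ell}$ determines $\mathbf h_{\ell-1}$.

*Step 2: The state determines them.* Suppose that two points of the box give the same state at $\tau_i$. If some later answer differs, take the first such call. All arguments from $\tau_i$ through this call agree, so it cannot be a miss. It is therefore a hit on a row, say in layer $\ell-1$, at which the two points differ.

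That row is outside $P_\ell$, so the call occurs after slot $j_\ell$ has ended. By then, every row in $Q_\ell$ has been hit with the same argument in both runs. Step 1 makes the two layer-$(\ell-1)$ arrays equal, a contradiction.

Hence all later answers and arguments agree. Step 1 now shows that the two points coincide. The state is a continuous injection on the box, so $r\sum_\ell m_\ell(i)\le S$. A constant initial state forces this sum to vanish at $i=0$.

*Step 3: Count targets.* Vary only the target rows that are never hit. Equal initial states give equal runs and outputs, so the initial state determines these rows. There are at most $S/d\le M$ of them, and none when the initial state is constant. □

### B.2 From Row Counts to Nested Sets

A row may be evaluated many times from the same stored information. The next lemma discounts such repetitions.

**Lemma 3** (Slowing a clock)**.** *Let $X_0,\dots,X_N$ be finite sets, and write $q(i,j)=|X_i\cup\dots\cup X_j|$. Suppose that $F$ and $z$ are integer-valued, $F$ is nondecreasing, and*
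$$q(i,j)\le z(i)+\big(F(j)-F(i)-b\big)_+\qquad(i\le j).$$
*Then some $\varphi:\mathbb Z\to\mathbb Z$ with increments in $\{0,1\}$ satisfies*
$$q(i,j)\le z(i)+\varphi(F(j))-\varphi(F(i)+b)\qquad(i\le j).$$

*Proof.* It suffices to define $\varphi$ on $[F(0),F(N)+b]$. The requirements are the difference constraints
$$\varphi(a)-\varphi(a')\le(a-a')_+,\qquad \varphi(F(i)+b)-\varphi(F(j))\le z(i)-q(i,j).$$
A finite system of integer difference constraints has an integer solution if no cycle has negative total bound (Cormen et al., 2009, Section 24.4). Bounds of the first type are nonnegative and obey the triangle inequality. We therefore need only consider cycles that alternate between the two types.

Such a cycle uses pairs $i_s\le j_s$, indexed cyclically, and has total
$$\sum_sz(i_s)-\sum_sq(i_s,j_s)+\sum_s\big(F(j_s)-F(i_{s+1})-b\big)_+.\tag{7}$$
Let $(i'_s)$ and $(j'_s)$ be the two lists sorted increasingly. For $i\le\tilde i\le\tilde j\le j$, inclusion–exclusion gives
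$$q(i,j)+q(\tilde i,\tilde j)\le q(i,\tilde j)+q(\tilde i,j).$$
Repeatedly exchanging the right endpoints of strictly nested intervals reaches the sorted pairing. Thus $i'_s\le j'_s$ and $\sum_sq(i_s,j_s)\le\sum_sq(i'_s,j'_s)$.

Since $v\mapsto(v-b)_+$ is convex, the sorted pairing also minimizes the last sum in (7). The total is therefore at least
$$\sum_s\Big[z(i'_s)-q(i'_s,j'_s)+\big(F(j'_s)-F(i'_s)-b\big)_+\Big]\ge0.\qquad\square$$

For nested sets $A_1\supseteq\dots\supseteq A_L$ of positive integers, define the *level-$\ell$ window at $a$* to be the first $b$ elements of $A_{\ell-1}\cap[a,\infty)$, or all of them if fewer exist. Let $y_\ell(a)$ count the members of $A_\ell$ in this window.

**Lemma 4** (Nested sets)**.** *There are nested sets with $|A_1|=N$ such that*
$$\sum_{\ell=2}^Ly_\ell(a)\le M\ \ \text{for all }a,\qquad y_\ell(1)=0\ \ \text{for all }\ell\ge2,\qquad |A_L|\ge H.\tag{8}$$
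*With a warm start and $H>3L\rho$, the same holds with $|A_L|\ge H-3L\rho$.*

*Proof.* *Step 1: Construct clocks.* We construct nondecreasing $F_\ell$ and integers $\sigma_\ell(i)\ge0$ satisfying
$$q_\ell(i,j)\le\sigma_\ell(i)+F_\ell(j)-F_\ell(i).\tag{9}$$
Start with $F_1(i)=i$ and $\sigma_1=0$. Given (9) for $\ell-1$, equation (6) gives the hypothesis of Lemma 3 for $q_\ell$, with $F=F_{\ell-1}$ and $z=m_\ell+\sigma_{\ell-1}$. Using the resulting $\varphi$, set
$$F_\ell=\varphi\circ F_{\ell-1},\qquad \hat y_\ell(i)=\varphi(F_{\ell-1}(i)+b)-F_\ell(i),\qquad \sigma_\ell=\sigma_{\ell-1}+m_\ell-\hat y_\ell.$$
The conclusion of Lemma 3 is (9). Taking $j=i$ shows that $\sigma_\ell(i)\ge0$. Summing the definitions gives
$$\sigma_L(i)+\sum_\ell\hat y_\ell(i)=\sum_\ell m_\ell(i)\le M.$$

*Step 2: Record their increments.* Let $A_\ell=\{1\le i\le N:F_\ell(i)>F_\ell(i-1)\}$. All increments are zero or one, and the sets are nested. Moreover, $y_\ell(i+1)\le\hat y_\ell(i)$ and $|A_L|\ge q_L(0,N)-\sigma_L(0)$. Without a warm start, Lemma 2 gives $\sigma_L(0)=\hat y_\ell(0)=0$, and (8) follows.

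*Step 3: Trim a warm start.* In this case $|A_L|\ge H-2M$. Put $t_1=0$, and let $t_\ell$ be the $b$th element of $A_{\ell-1}$ greater than $t_{\ell-1}$. Each interval $(t_{\ell-1},t_\ell]$ contains at most $b$ members of $A_L$. Since $M<L\rho$ and $H>3L\rho$, all these times exist.

Replace every $A_\ell$ by $A_\ell\cap(t_\ell,\infty)$. The new $y_\ell(a)$ vanishes for $a\le t_{\ell-1}+1$, and is no larger than before for later $a$. At least $H-2M-(L-1)b\ge H-3L\rho$ members of $A_L$ remain. □

### B.3 Growth of Nested Sets

Fix sets satisfying (8) and a parameter $\theta>0$. Put $\lambda=\theta/b$ and
$$Y_\ell(a)=\sum_{m>\ell}y_m(a),\qquad Z_\ell=\sum_{a\in A_\ell}e^{\lambda Y_\ell(a)}.$$
The value $Y_\ell(a)$ depends only on the first member of $A_\ell$ at or after $a$. Also,
$$Y_\ell(e')\le Y_\ell(e)+1\quad\text{for consecutive members }e<e'\text{ of }A_\ell.\tag{10}$$
Indeed, moving past $e$ can increase $y_m$ only if $e\in A_{m-1}\setminus A_m$. This holds for at most one $m$, and the increase is at most one.

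**Lemma 5** (One layer)**.** *For $2\le\ell\le L$, we have $Z_{\ell-1}\ge(1+\theta)Z_\ell$.*

*Proof.* Fix $a\in A_{\ell-1}$. Let $e_0<\dots<e_{y-1}$ be the members of $A_\ell$ in its level-$\ell$ window. By (10), $Y_\ell(e_j)\le Y_\ell(a)+j$. Hence
$$e^{\lambda Y_{\ell-1}(a)}=e^{\lambda Y_\ell(a)}\Big(1+(e^\lambda-1)\sum_{j<y}e^{\lambda j}\Big)\ge e^{\lambda Y_\ell(a)}+\lambda\sum_{j<y}e^{\lambda Y_\ell(e_j)}.$$
Sum over $a$. The first terms contribute at least $Z_\ell$. Since $y_\ell(1)=0$, each member of $A_\ell$ lies in the windows of exactly $b$ members of $A_{\ell-1}$. The second terms thus contribute $\lambda bZ_\ell$. □

**Lemma 6** (A block of layers)**.** *If $K<\ell$ and $e^{\theta K}\le\min(K,1/\theta)$, then $Z_{\ell-K}\ge e^{\theta(K-1)}Z_\ell$.*

*Proof.* Write $A_\ell=\{e_1<\dots<e_p\}$, with $e_0=0$, and put $w_s=e^{\lambda Y_\ell(e_s)}$. Call the members of $A_{\ell-K}\setminus A_\ell$ *dropped*. Let $g_s$ count those in $(e_{s-1},e_s)$. Each of these contributes at least $w_s$ to $Z_{\ell-K}$.

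*Step 1: Surviving elements.* Suppose that $i+b-1\le p$. At $e_i$, the windows of levels $\ell-K+1,\dots,\ell$ are full and lie in $[e_i,e_{i+b-1}]$. A dropped element belongs to $A_{m-1}\setminus A_m$ for only one $m$. Therefore
$$Y_{\ell-K}(e_i)\ge Y_\ell(e_i)+Kb-\sum_{s=i+1}^{i+b-1}g_s.$$
Let $w^-=\min_{i\le s\le i+b-1}w_s$. By (10), $w^-\ge e^{-\theta}w_{i+b-1}$. Using $e^{-v}\ge1-v$ gives
$$e^{\lambda Y_{\ell-K}(e_i)}\ge e^{\theta K}w^-\Big(1-\lambda\sum_{s=i+1}^{i+b-1}g_s\Big)\ge e^{\theta(K-1)}w_{i+b-1}-\lambda e^{\theta K}\sum_{s=i+1}^{i+b-1}g_sw_s.$$
Summing over $i$, the members of $A_\ell$ contribute at least
$$e^{\theta(K-1)}\sum_{s\ge b}w_s-\theta e^{\theta K}\sum_{s\ge2}g_sw_s.$$

*Step 2: Dropped elements cover the loss.* Those after $e_1$ contribute at least $\sum_{s\ge2}g_sw_s$. This cancels the negative term, because $\theta e^{\theta K}\le1$.

*Step 3: The initial boundary.* Since every $y_m(1)$ vanishes, each of the $K$ levels drops at least $b$ elements before $e_1$. By (10) and $K\ge e^{\theta K}$, these elements contribute at least
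$$Kb\,w_1\ge e^{\theta(K-1)}\sum_{s<b}w_s.$$
Adding the three contributions proves the lemma. □

*Proof of Theorem 3.* By (8),
$$Z_{L-1}\ge|A_{L-1}|\ge H+b,\qquad Z_1\le Ne^{\lambda M}=Ne^{\theta xD}.$$
Applying Lemma 5 to the $D$ intervening steps gives $N\ge(H+b)(1+\theta)^De^{-\theta xD}$. The choice $\theta=1/x-1$ proves (4).

For (5), divide those steps into $J=\lfloor k/2\rfloor\ge k/4$ blocks of nearly equal size. Each size $K$ is at most $K_*=5D/k$. Set $\theta=\ln K_*/(2K_*)$. Then
$$\theta e^{\theta K}\le\frac{\ln K_*}{2\sqrt{K_*}}<1.$$
We also have $e^{\theta K}\le K$ for $K\ge2$. For $K\ge3$ this follows because $\ln v/v$ decreases on $[3,\infty)$, and for $K=2$ it follows from $\theta\le1/(2e)$.

Thus Lemma 6 applies to each block with $K\ge2$. Lemma 5 gives the same conclusion when $K=1$. Multiplying over the blocks yields
$$N\ge(H+b)e^{\theta(D-J-xD)}\ge(H+b)e^{\theta k/2},$$
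which is (5). For a warm start, use the last statement of Lemma 4. □

## C GENERIC WEIGHTS

### C.1 Mixing

*Proof of Lemma 1.* Put $(r,e)=(d_{\rm kv},0)$ in case (a) and $(r,e)=(2d_{\rm kv},d_h)$ in case (b), so that $b=\rho-e$. The map $\mathcal N$ is an analytic diffeomorphism onto an open ball. We may therefore use the normalized rows $\bar{\mathbf h}_s$ as coordinates.

*Step 1: Reduce to one example.* Fix $Q$ and $P$ with $|P|\le b$. We find weights and rows for which the attention outputs at $Q$ have Jacobian rank at least $r|Q|$, using only the first $r$ coordinates of the rows outside $P$.

Scaling the output projection by a large factor preserves this lower bound after the residual is added. Each additional member of $P$ deletes at most $r$ columns, which gives (3) for larger $P$. A nonzero minor is analytic in the weights, so it vanishes only on a null set of them. There are countably many pairs $(Q,P)$.

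*Step 2: Assign inputs to outputs.* List $Q$ as $t_1<t_2<\cdots$ and the positions outside $P$ as $s_1<s_2<\cdots$. Choose $\pi(i)$ to be the least index greater than $\pi(i-1)$ with $s_{\pi(i)}\ge t_i-\rho$, where $\pi(0)=0$.

Let $i_0\le i$ be the last step that chose the first available position at or after $t_{i_0}-\rho$. Then $\pi(i)=\pi(i_0)+i-i_0$, and
$$s_{\pi(i)+e}\le t_{i_0}-\rho+(i-i_0)+e+|P|\le t_i.$$
Thus the window of $t_i$ contains $s_{\pi(i)},\dots,s_{\pi(i)+e}$.

*Step 3: Treat the softmax weights as free.* A head with probabilities $a_s$, scores $\psi_s$, and output $\mathbf o$ has differential
$$\mathrm d\mathbf o=\sum_sa_s\big[\mathrm d\mathbf v_s+(\mathrm d\psi_s)(\mathbf v_s-\mathbf o)\big].\tag{11}$$
After clearing the softmax denominators, each minor is a polynomial in $\bar{\mathbf h}$ and the numbers $e^{\psi}$.

In each construction below, the distinct scores in use are linearly independent quadratic forms in $\bar{\mathbf h}$. Exponentials of distinct quadratic forms are linearly independent over the polynomials, as one sees by comparing growth along a generic ray. Consequently, a minor is a nonzero analytic function if it is nonzero for some independent assignment of $\bar{\mathbf h}$ and the numbers $e^\psi$. Zero weights are allowed in this assignment, provided the denominators are nonzero.

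*Step 4: Case (a).* Let all heads use the same score, with a two-dimensional query read from coordinates 1–2 and a key read from coordinates 3–4. With rotary positions, place both in one rotary plane. Let the values read the first $r$ coordinates, and let the output projection retain one query head per value head.

Assign all the weight of $t_i$ to $s_{\pi(i)}$. Equation (11) becomes $\mathrm d\mathbf o_{t_i}=\mathrm d\mathbf v_{s_{\pi(i)}}$. Since $\pi$ is injective, the rank is $r|Q|$.

*Step 5: Case (b).* Let the keys and values read disjoint parts of the first $r$ coordinates. Each key/value head serves at least two query heads. Retain two of them, and let their queries read $2d_h$ further coordinates, shared among the key/value heads. The queries are then fixed under our variations. The Jacobian is block diagonal over key/value heads, so it suffices to treat one block. Rotations are invertible, so we use rotated queries and keys as coordinates.

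Give the first head of $t_i$ all its weight at $s_{\pi(i)}$. Give the second uniform weight on $s_{\pi(i)},\dots,s_{\pi(i)+d_h}$. Choose the second-head queries $\mathbf q_i$ so that any $d_h$ are linearly independent. Choose the values so that any $d_h+1$ are affinely independent.

Suppose that covectors $\boldsymbol\xi_i$ and $\boldsymbol\zeta_i$ on the two heads annihilate the Jacobian. With $\mathbf o_i$ the second-head output, put
$$c_{ij}=\boldsymbol\zeta_i^\top(\mathbf v_{s_j}-\mathbf o_i)\quad\text{for }\pi(i)\le j\le\pi(i)+d_h,$$
and $c_{ij}=0$ otherwise. Then $\sum_jc_{ij}=0$ for each $i$. The key columns of (11) give $\sum_ic_{ij}\mathbf q_i=0$ for each $j$.

Induct on $j$. If $\pi(i)=j-d_h$, then all earlier entries of row $i$ vanish, so its zero sum gives $c_{ij}=0$. At most $d_h$ other rows meet column $j$, and their queries are independent. Thus every $c_{ij}$ vanishes.

Affine independence now gives $\boldsymbol\zeta_i=0$. The value columns then give $\boldsymbol\xi_i=0$. The block has rank $2d_h|Q|$, as required. □

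### C.2 Non-Repeating Inputs

Suppose that one rotary angle $\vartheta$ is an irrational multiple of $\pi$ and that no string of $\rho+1$ tokens occurs twice. Then the input is non-repeating for almost all embeddings and first-layer weights. By analyticity, it suffices to separate each pair of positions for one choice of parameters.

If their current tokens differ, use distinct embeddings and a zero output projection. Otherwise, their windows differ at some offset $j$. Give all normalized embeddings the same nonzero first coordinate and distinct second coordinates. Read queries and keys from the first coordinate so that offset $i$ has score $\beta\cos((i-j)\vartheta)$. Read values from the second. As $\beta\to\infty$, attention concentrates at offset $j$, so the outputs differ.

## D PROOF OF THE TRADEOFF

*Proof of Theorem 1.* Write $\varepsilon=1-x=k/D$.

*Step 1: Lower bound.* Lemma 1(a) lets us apply Theorem 3 with $r=d$ and $b=\rho$.

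If $x\le1/2$, then $x-1-\ln x\ge\frac14\ln(1/x)\ge R(x)/8$, and (4) suffices. If $x>1/2$, then $R(x)\le\varepsilon^2\ln(2/\varepsilon)$, so (5) suffices when $k\ge2$. In the remaining case, $DR(x)\le k\varepsilon\ln(2/\varepsilon)<2$, while (4) gives $T(S)\ge\rho$.

*Step 2: Upper bound near the threshold.* Put $\kappa=\lceil k\rceil+3$. If $12\kappa\le L-1$, Theorem 2 applies and uses at most $(D-k)\rho d=S$ coordinates. We have $\kappa^2\le2k^2+32$ and $L/\kappa\le\min(L,1/\varepsilon)$. Hence
$$\ln(T(S)/\rho)\le144\,D\varepsilon^2\ln(1/\varepsilon)+O(\ln L).$$

*Step 3: Upper bound elsewhere.* Otherwise, either $L<97$ or $\varepsilon\ge1/24$. Apply Proposition 1 with $m=\lfloor S/(3Ld)\rfloor$. Since $S\ge3Ld$, we have $1\le m\le\rho$ and $m\ge x\rho/18$. Thus $T(S)\le4\rho(20/x)^D$.

If $\varepsilon\ge1/24$, then $\ln(20/x)=O(R(x))$. If $L<97$, use $\ln(20/x)=O(1+R(x))$. Both cases give (2). □

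*Proof of Corollary 1.* If $k=O(\sqrt L)$, then $DR(x)=O(\ln L)$. Conversely, when $k\le D^{3/4}$ we have $DR(x)\ge k^2\ln D/(4D)$, and when $k>D^{3/4}$ we have $DR(x)\ge\sqrt D$. Thus $DR(x)=O(\ln L)$ forces $k=O(\sqrt L)$. Apply (2). □

*Proof of Corollary 2.* The stated workspace is $xD(\rho-d_h)\cdot2d_{\rm kv}$. Apply Lemma 1(b) and Theorem 3, and divide (4) by $H$. □
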